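# THE EXACT RANGE OF THE KANTOROVICH CONDITION FOR TWO-STEP NEWTON-TYPE METHODS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step Newton-type method with node $\alpha\in(0,1]$ and weight $\gamma>0$, under the Lipschitz-type hypotheses of Argyros and Hilout. For all parameters we obtain smaller majorizing sequences and an explicit convergence criterion. The Kantorovich condition of the one-step theory guarantees convergence in all Banach spaces if and only if $\gamma\le1$. For equations without a nondifferentiable term it does so if and only if $\alpha\gamma\le1$. For the Ezquerro–Hernández family with a Lipschitz derivative, the convergence threshold exceeds the known bound $.3266$. It is smaller than $1/2$ for every $\alpha<1$, but approaches $1/2$ faster than any power of $1-\alpha$. In Hilbert spaces the constant $1/2$ suffices for this family when $\alpha\ge4/5$.

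*Mathematics Subject Classification*: 65J15, 65H10, 47J25.

*Key words and phrases*: two-step Newton-type method, semilocal convergence, Kantorovich condition, majorizing sequence, Peano kernel.

## 1. Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces and let $\mathcal D\subseteq\mathcal X$ be convex. We seek a solution $x^\star$ of

$$H(x):=F(x)+G(x)=0,\tag{1.1}$$

where $F:\mathcal D\to\mathcal Y$ is Fréchet-differentiable and $G:\mathcal D\to\mathcal Y$ is Lipschitz continuous.

Newton's method can be made more efficient by using each linearization twice. Argyros and Hilout [2] studied a general scheme of this kind, the two-step Newton-type method (TSNTM):

$$\begin{aligned}y_n&=x_n-A_n^{-1}H(x_n),\\ z_n&=x_n+\alpha(y_n-x_n),\\ x_{n+1}&=x_n-A_n^{-1}\big(\beta H(x_n)+\gamma H(z_n)\big).\end{aligned}$$

Here $A_n=A(x_n)\in\mathcal L(\mathcal X,\mathcal Y)$ approximates $F'(x_n)$. Throughout, $0<\alpha\le1$, $\gamma>0$ and $\beta=1-(1-\alpha)\gamma$. Unlike [2], we allow $\beta<0$. The choice

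$$G=0,\qquad A=F',\qquad \gamma=1/\alpha^2\tag{1.2}$$

gives the family (TSNM) of Ezquerro and Hernández [6], which has order three for sufficiently smooth $F$.

With the constants defined in (2.1)–(2.5) below, the classical convergence condition for the one-step method $x_{n+1}=y_n$ is

$$b:=\ell+\mu+N<1,\qquad 2\max\{K,M+L\}\,\eta\le(1-b)^2\tag{1.3}$$

(see [4], [5], [13]). We call it the *Kantorovich condition*. For Newton's method it reads $K\eta\le1/2$.

The closest earlier results on two-step methods are the following.

- For $\alpha=\gamma=1$, $A=F'$ and $G=0$, the condition $K\eta\le1/2$ is sufficient; see Potra and Pták [10], Appell et al. [1], and Ling and Liang [8]. Center-Lipschitz refinements are given in [9], and a nondifferentiable term is considered in [11].
- For (TSNM) with general $\alpha$, the best bound on $K\eta$ known to us is $K\eta<.3266$; see [6] and [2, Remark 2.4]. Newton's region of accessibility is recovered in [6], [7] by modifying the algorithm.
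- For general parameters, [2, Theorem 2.3] proves convergence through majorizing sequences. The residual is a difference of two linearization errors, and these are estimated separately.

We estimate the two errors together, by means of the classical Peano kernel representation. This strengthens [2, Theorem 2.3] for all parameters. Two counterexamples then show that the range in which we obtain (1.3) cannot be enlarged.

Section 2 contains the general convergence theorem. Section 3 determines the parameters for which (1.3) suffices in Banach spaces, and gives a larger range in Hilbert spaces when $A=F'$ and $G=0$. Section 4 treats (TSNM). The longer proofs of lemmas are in the Appendix.

## 2. Semilocal convergence analysis of (TSNTM) for $\gamma>0$

Let $x_0\in\mathcal D$, and let $A_0$ have a bounded inverse. Let $K,\eta>0$, $L,M,N,\mu\ge0$ and $\ell\in[0,1)$. The hypotheses of [2] are that, for $x,y\in\mathcal D$,

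$$\|A_0^{-1}H(x_0)\|\le\eta,\tag{2.1}$$
$$\|A_0^{-1}(F'(x)-F'(y))\|\le K\|x-y\|,\tag{2.2}$$
$$\|A_0^{-1}(F'(x)-A(x))\|\le M\|x-x_0\|+\mu,\tag{2.3}$$
$$\|A_0^{-1}(A(x)-A_0)\|\le L\|x-x_0\|+\ell,\tag{2.4}$$
$$\|A_0^{-1}(G(x)-G(y))\|\le N\|x-y\|.\tag{2.5}$$

Multiplying $F,G,A$ by $A_0^{-1}$ does not change the iterates, so in proofs we may take $A_0=I$. Complex spaces are regarded as real ones. Closed balls are denoted by $\overline U(x,r)$, and $t_+=\max\{t,0\}$.

Set

$$\omega_0=\begin{cases}\dfrac{2(\alpha\gamma-1)^2}{\gamma-1},&\alpha\gamma>1,\\[1mm]0,&\alpha\gamma\le1,\end{cases}\qquad \omega_1=2(\alpha\gamma-1)_+,\qquad\omega_2=2\alpha(\gamma-1)_+,$$

$$\begin{aligned}\kappa_0&=1-\alpha^2\gamma+\omega_0,\\ \kappa_1&=1-\alpha\gamma+\omega_1=|1-\alpha\gamma|,\\ \kappa_2&=1-\alpha\gamma+\omega_2=1-\alpha+\alpha|1-\gamma|.\end{aligned}$$

The Peano kernel of the method is

$$k(t)=1-t-\gamma(\alpha-t)_+\qquad(0\le t\le1).$$

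Its integral is $(1-\alpha^2\gamma)/2$. If $\alpha\gamma\le1$, then $k\ge0$. Otherwise $k$ is negative exactly on $[0,(\alpha\gamma-1)/(\gamma-1))$, and its integral over this interval is $-\omega_0/4$. In both cases

$$\kappa_0=2\int_0^1|k(t)|\,dt.\tag{2.6}$$

Start from $t_0=0$, $r_0=\eta$, $q_0=1$, write $m_n=Mt_n+\mu$, and define

$$\begin{aligned}
\delta_n&=\frac{r_n}{q_n},\qquad \varepsilon_n=\frac{\gamma}{q_n}\Big(\frac K2\alpha^2\delta_n^2+(m_n+N)\alpha\delta_n\Big),\\
s_n&=t_n+\delta_n,\qquad t_{n+1}=s_n+\varepsilon_n,\qquad q_{n+1}=1-\ell-Lt_{n+1},\\
r_{n+1}&=\frac K2(\kappa_0\delta_n^2+2\delta_n\varepsilon_n+\varepsilon_n^2)+m_n(\kappa_1\delta_n+\varepsilon_n)+N(\kappa_2\delta_n+\varepsilon_n).
\end{aligned}\tag{2.7}$$

We call these sequences *admissible* if all $q_n>0$ and $t^\star:=\lim t_n$ is finite. The first lemma, proved in the Appendix, gives an explicit test.

**Lemma 2.1.** *Put*

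$$\sigma=\max\{(1+\omega_0)K,\ (1+\omega_1)M+L\},\qquad B=\ell+(1+\omega_1)\mu+(1+\omega_2)N,$$

*and assume*

$$B<1,\qquad 2\sigma\eta\le(1-B)^2.\tag{2.8}$$

*Then the sequences (2.7) are admissible, and $t^\star\le t^{\star\star}$, where $t^{\star\star}$ is the least zero of $f(t)=\eta-(1-B)t+\sigma t^2/2$.*

The second lemma describes one step of the method.

**Lemma 2.2.** *Assume (2.2) and (2.5), with $A_0=I$. Let $A(x)$ be invertible, and let one step of (TSNTM) lead from $x\in\mathcal D$ through $y\in\mathcal D$ to $x^+$. Put $d=y-x$, $e=x^+-y$, and*

$$R(v)=F(x+v)-F(x)-F'(x)v,\qquad E(v)=H(x+v)-H(x)-A(x)v.$$

*Then*

$$A(x)e=-\gamma E(\alpha d),\tag{2.9}$$
$$\|R(d)-\gamma R(\alpha d)\|\le\tfrac12\kappa_0K\|d\|^2.\tag{2.10}$$

*If also $x^+\in\mathcal D$ and $\|F'(x)-A(x)\|\le m$, then*

$$\begin{aligned}\|H(x^+)\|\le{}&\tfrac K2\big(\kappa_0\|d\|^2+2\|d\|\|e\|+\|e\|^2\big)\\&+m(\kappa_1\|d\|+\|e\|)+N(\kappa_2\|d\|+\|e\|).\end{aligned}\tag{2.11}$$

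*Proof.* Let $z=x+\alpha d$. Since $A(x)d=-H(x)$, we have $H(z)=(1-\alpha)H(x)+E(\alpha d)$. Hence $\beta H(x)+\gamma H(z)=H(x)+\gamma E(\alpha d)$, which gives (2.9).

For a linear functional $\Lambda$ of norm one, let $\varphi(t)=\Lambda(R(td))$. Then $\varphi(0)=\varphi'(0)=0$, and $\varphi'$ is Lipschitz with constant $K\|d\|^2$. Taylor's formula gives

$$\varphi(1)-\gamma\varphi(\alpha)=\int_0^1k(t)\varphi''(t)\,dt.$$

Now (2.10) follows from (2.6) and the Hahn–Banach theorem.

Finally, (2.9) gives $H(x^+)=E(d+e)-\gamma E(\alpha d)$. We arrange this as

$$\begin{aligned}H(x^+)={}&[R(d)-\gamma R(\alpha d)]+[R(d+e)-R(d)]\\&+(F'(x)-A(x))\big((1-\alpha\gamma)d+e\big)\\&+[G(x^+)-G(z)]+(1-\gamma)[G(z)-G(x)].\end{aligned}$$

The second bracket has norm at most $K(\|d\|\|e\|+\|e\|^2/2)$. Since $x^+-z=(1-\alpha)d+e$, we obtain (2.11). ∎

We can now prove the general convergence theorem.

**Theorem 2.3.** *Assume (2.1)–(2.5). Suppose that the sequences (2.7) are admissible, as they are under (2.8), and that $\overline U(x_0,t^\star)\subseteq\mathcal D$. Then the iterates of (TSNTM) are well defined, lie in $\overline U(x_0,t^\star)$, and converge to a solution $x^\star$ of (1.1). For all $n\ge0$,*

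$$\|A_0^{-1}H(x_n)\|\le r_n,\qquad\|y_n-x_n\|\le\delta_n,\qquad\|x_{n+1}-y_n\|\le\varepsilon_n,\tag{2.12}$$
$$\|x_n-x^\star\|\le t^\star-t_n,\qquad\|y_n-x^\star\|\le t^\star-s_n.\tag{2.13}$$

*A solution $y^\star\in\mathcal D$ coincides with $x^\star$ if*

$$\tfrac12(M+L)(t^\star+\|y^\star-x_0\|)+\ell+\mu+N<1.\tag{2.14}$$

*Proof.* Suppose that $\|x_n-x_0\|\le t_n$ and $\|H(x_n)\|\le r_n$, as is true for $n=0$. We have $\|A_n^{-1}\|\le1/q_n$. This is trivial for $n=0$, and otherwise follows from (2.4) and the Banach lemma. Thus $\|y_n-x_n\|\le\delta_n$, and $y_n,z_n\in\overline U(x_0,s_n)$.

At $x=x_n$ we have $\|E(v)\|\le K\|v\|^2/2+(m_n+N)\|v\|$. So (2.9) gives $\|x_{n+1}-y_n\|\le\varepsilon_n$, whence $\|x_{n+1}-x_0\|\le t_{n+1}$. By (2.11), $\|H(x_{n+1})\|\le r_{n+1}$. This proves (2.12) by induction.

Summing the increments gives convergence and (2.13). Since $r_n\le\delta_n\to0$ and $H$ is continuous, $H(x^\star)=0$.

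For uniqueness, write

$$y^\star-x^\star=\int_0^1\big(I-F'(x^\star+t(y^\star-x^\star))\big)(y^\star-x^\star)\,dt-G(y^\star)+G(x^\star).$$

Since $\|I-F'(x)\|\le(M+L)\|x-x_0\|+\ell+\mu$, the norm of the right side is at most $\|y^\star-x^\star\|$ times the left side of (2.14). Hence $y^\star=x^\star$. ∎

**Remark 2.4.** (a) The majorizing sequences (2.2)–(2.3) of [2] are obtained from (2.7) by replacing $\kappa_0$ with $1+\alpha^2\gamma$, and both $\kappa_1$ and $\kappa_2$ with $1+\alpha\gamma$. Each replacement is a strict increase.

The convergence criterion of [2] serves to make these larger sequences admissible. Whenever they are, induction shows that (2.7) is admissible too, with no larger $\varepsilon_n$ and with strictly smaller $\delta_n$ for $n\ge1$. So Theorem 2.3 applies, and all the bounds (2.13) are strictly smaller. Condition (2.43) of [2] also implies (2.14) on $\overline U(x_0,t^\star)$.

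(b) Let $\alpha\gamma\le1$, $L=K$, $M=\mu=\ell=N=0$ and $K\eta\le1/2$. For $F(t)=\eta-t+Kt^2/2$, $A=F'$, $G=0$ and $x_0=0$, the iterates are exactly $x_n=t_n$ and $y_n=s_n$. In this case all the bounds (2.12)–(2.13) are attained.

## 3. Semilocal convergence analysis of (TSNTM) under the Kantorovich condition

We begin with two counterexamples, which are constructed in the Appendix.

**Lemma 3.1.** *Let $\gamma>1$. There exist $m\ge1$, a map $G$ of $(\mathbb R^m,\|\cdot\|_\infty)$ into itself with Lipschitz constant $N<1$, and a starting point for which (TSNTM) with $F(x)=x$ and $A=I$ does not converge.*

**Lemma 3.2.** *Let $\alpha\gamma>1$. There exists a $C^\infty$ map $F$ of $(\mathbb R^m,\|\cdot\|_\infty)$ into itself, with $m\le4$, such that:*

- *$F'(0)=I$, $\|F(0)\|<1/2$, and $F'$ is globally $1$-Lipschitz;*
- *(TSNTM) with $A=F'$, $G=0$ and $x_0=0$ reaches a point $x_n$ at which $F(x_n)\ne0$ and $F'(x_n)$ is singular.*

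By a *Kantorovich problem* we mean data that satisfy (2.1)–(2.5) and (1.3), with $\overline U(x_0,r)\subseteq\mathcal D$. Here $r$ is the least zero of $\eta-(1-b)t+\max\{K,M+L\}t^2/2$. The main result is the following.

**Theorem 3.3.** *Fix $\alpha\in(0,1]$ and $\gamma>0$.*

(a) *(TSNTM) is well defined and converges to a solution for every Kantorovich problem if and only if $\gamma\le1$.*

(b) *It does so for every Kantorovich problem with $G=0$ and $N=0$ if and only if $\alpha\gamma\le1$. The same equivalence holds if one also requires $A=F'$.*

*Proof.* If $\gamma\le1$, then $\omega_0=\omega_1=\omega_2=0$. If $\alpha\gamma\le1$ and $N=0$, then $\omega_0=\omega_1=\omega_2N=0$. In either case (2.8) is exactly (1.3), and $t^{\star\star}=r$. So Theorem 2.3 applies.

Conversely, the example of Lemma 3.1 satisfies (2.1)–(2.5) with $M=L=\mu=\ell=0$ and any $K>0$. For small $K$ it is a Kantorovich problem. The example of Lemma 3.2 is a Kantorovich problem with $K=L=1$ and $M=\mu=\ell=N=0$. ∎

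Both counterexamples satisfy (1.3) strictly. Moreover, for $b<1$ the bound on $\eta$ in (1.3) is the best possible in terms of $b$ and $\sigma_0=\max\{K,M+L\}$. Indeed, take $x_0=0$, $G=0$, $A(t)=\sigma_0t-1$ and $F(t)=\eta-(1-b)t+\sigma_0t^2/2$. Then $K=L=\sigma_0$ and $\mu=b$, and $F$ has no real zero when that bound fails.

The maximum norm in Lemma 3.2 cannot always be replaced by a Euclidean one. Consider the parameters with

$$\alpha^2\gamma\le1,\qquad1\le\alpha\gamma\le1+\frac{\alpha^2\gamma}4.\tag{3.1}$$

For these we have the following inequality (see the Appendix).

**Lemma 3.4.** *Assume (3.1). Let $Q$ map the closed unit ball of a Hilbert space into that space, with $Q(0)=0$, $Q'(0)=0$ and $Q'$ $1$-Lipschitz. Let $\|u\|=1$, $z=\alpha u/2$ and $x^+=u/2+\gamma Q(z)$. Then $\varrho=\|x^+\|$ lies in $[3/8,5/8]$, and*

$$\|Q(x^+)-\gamma Q(z)\|\le\tfrac12(1-\varrho)^2.$$

**Theorem 3.5.** *Let $\mathcal X$ be a Hilbert space, $G=0$ and $A=F'$. Assume (2.1), (2.2), (3.1), $K\eta\le1/2$ and $\overline U(x_0,2\eta)\subseteq\mathcal D$. Then (TSNTM) is well defined and converges to a solution $x^\star$, with*

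$$\|x_n-x^\star\|\le2\|y_n-x_n\|\le2\eta\,(5/8)^n.$$

*Proof.* Put $D_n=2\|y_n-x_n\|$. If $D_n=0$, the iteration is stationary at a solution, so we assume $D_n>0$.

We show inductively that $F'(x_n)$ is invertible, that $\overline U(x_n,D_n)\subseteq\overline U(x_0,2\eta)$, and that $F'(x_n)^{-1}F'$ is $(1/D_n)$-Lipschitz. These statements hold for $n=0$.

Given them for $n$, translate and rescale so that $x_n=0$ and $D_n=1$. Then $y_n=u/2$ with $\|u\|=1$, and

$$F'(x_n)^{-1}F(x)=x-u/2-Q(x),$$

with $Q$ as in Lemma 3.4. By (2.9), $x_{n+1}=x^+$, and so $F'(x_n)^{-1}F(x^+)=\gamma Q(z)-Q(x^+)$. The Banach lemma gives

$$\|F'(x^+)^{-1}F'(x_n)\|\le(1-\varrho)^{-1}.$$

Hence $F'(x^+)^{-1}F'$ is $(1-\varrho)^{-1}$-Lipschitz, and Lemma 3.4 gives $D_{n+1}\le1-\varrho\le5/8$. This completes the induction.

The balls $\overline U(x_n,D_n)$ are therefore nested, with $D_{n+1}\le5D_n/8$. They shrink to a point $x^\star$. Since $F(x_n)=-F'(x_n)(y_n-x_n)\to0$, this point is a solution. ∎

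## 4. Special cases and applications

We now consider (TSNM), under (2.1), (2.2) and $\overline U(x_0,1/K)\subseteq\mathcal D$. Put $h=K\eta$. Let $h^\star(\alpha)$ be the supremum of the numbers $h'$ such that, in all Banach spaces, $h\le h'$ guarantees that the method is well defined and converges to a solution.

For this family $\kappa_0=2\rho$, where

$$\rho=\frac{1-\alpha}{1+\alpha}.$$

Let $\bar h(\alpha)$ be the unique root in $(0,1/2]$ of

$$(1-2h)\Big(1-\frac{h^2}2-\frac{h^3}8\Big)=\rho h.\tag{4.1}$$

This root decreases strictly with $\rho$. The earlier constant $.3266\ldots$ is the root for $\rho=1$, so $\bar h(\alpha)$ exceeds it for every $\alpha>0$. Some values, rounded down, are:

| $\alpha$ | .25 | .5 | .75 | .9 | .99 | 1 |
|---|---|---|---|---|---|---|
| $\bar h(\alpha)$ | .377 | .421 | .462 | .485 | .498 | .5 |

**Theorem 4.1.** *For $0<\alpha<1$,*

$$\max\Big\{\bar h(\alpha),\ \frac12-\frac12\exp\Big(-\frac1{10\sqrt\rho}\Big)\Big\}\le h^\star(\alpha)<\frac12.$$

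*If $\mathcal X$ is a Hilbert space and $\alpha\ge4/5$, then $h\le1/2$ suffices for convergence.*

*Proof.* Here $\alpha\gamma=1/\alpha$ and $\alpha^2\gamma=1$. So the upper bound follows from Lemma 3.2, and the last assertion from Theorem 3.5. For the lower bounds, normalize so that $K=L=1$ and $M=\mu=\ell=N=0$.

*The first lower bound.* Put $h_n=\delta_n/q_n$ and $\lambda_n=1-h_n-h_n^2/2$. Then $h_0=h$, and (2.7) becomes

$$q_{n+1}=\lambda_nq_n,\qquad h_{n+1}=h_n\,\frac{\rho h_n+h_n^2/2+h_n^3/8}{\lambda_n^2}.\tag{4.2}$$

The fraction increases with $h_n\in[0,1/2]$ and equals $1$ at $\bar h(\alpha)$. If $h\le\bar h(\alpha)$, then $h_n$ is nonincreasing and $\lambda_n\ge3/8$. Hence $q_n=1-t_n>0$ for all $n$, and Theorem 2.3 applies.

*The second lower bound.* This bound is less than $.2$ when $\rho>1/25$. So assume

$$\rho\le1/25,\qquad 1-2h\ge\exp\big(-1/(10\sqrt\rho)\big).$$

Let $\tilde x_n,\tilde y_n$ be the iterates from $x_0$ for $\alpha=\gamma=1$. From now on $q_n,h_n,\lambda_n$ refer to that method, and so satisfy (4.2) with $0$ in place of $\rho$. In particular,

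$$h_{n+1}\le h_n\le\tfrac12,\qquad\lambda_n\ge\tfrac38,\qquad1-2h_{n+1}=(1-2h_n)/\lambda_n^2.\tag{4.3}$$

Put $\theta_n=\|x_n-\tilde x_n\|/q_n$. Suppose $\theta_n\le1/10$, drop the index $n$, and use the notation of Lemma 2.2 for both methods. We have $\|\tilde d\|\le q/2$, $\|\tilde e\|\le q/8$ and $\|x-x_0\|\le1-q(1-\theta)$. Hence $\|F'(x)^{-1}\|\le1/(q(1-\theta))$. The identity

$$F'(x)(y-\tilde y)=R(\tilde x-x)+(F'(\tilde x)-F'(x))\tilde d$$

gives $\|y-\tilde y\|\le q\theta'$, where

$$\theta'=\frac{\theta(1+\theta)}{2(1-\theta)}\le\frac\theta2+\frac{10}9\theta^2\le\frac{11}{18}\theta.$$

Thus $y,z\in\overline U(x_0,1)$, and $\|d\|\le q(1/2+\theta+\theta')\le2q/3$. Next,

$$\begin{aligned}F'(x)(x^+-\tilde x^+)={}&[F'(x)(y-\tilde y)-F(y)+F(\tilde y)]\\&+(F'(\tilde x)-F'(x))\tilde e+[R(d)-\gamma R(\alpha d)].\end{aligned}$$

By (2.2) and (2.10), the norm of the right side is at most

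$$q^2\Big(\theta'\big(\tfrac12+\theta+\tfrac12\theta'\big)+\tfrac18\theta+\tfrac49\rho\Big)\le q^2\Big(\tfrac38\theta+\tfrac32\theta^2+\tfrac49\rho\Big).$$

Since $q_{n+1}\ge3q_n/8$, it follows that

$$\theta_{n+1}\le\frac{\theta_n+4\theta_n^2+32\rho/27}{1-\theta_n}\le\theta_n+6\theta_n^2+\tfrac32\rho.$$

Let $m=\lfloor1/(6\sqrt\rho)\rfloor$. By induction, the iterates $x_0,\dots,x_m$ are defined, and $\theta_n\le3n\rho\le\sqrt\rho/2\le1/10$ for $n\le m$.

We claim that $h_m\le1/4$. Otherwise $\lambda_n<23/32$ for $n\le m$. Since $e^{3/5}<(32/23)^2<2$, (4.3) would then give

$$1-2h_m\ge(32/23)^{2m}(1-2h)\ge\tfrac12e^{3(m+1)/5}(1-2h)\ge\tfrac12,$$

a contradiction.

Now restart (TSNM) at $x_m$. Conditions (2.1) and (2.2) hold there with

$$K'=\frac1{q_m(1-\theta_m)},\qquad\eta'=q_m\Big(\frac14+\frac{29}{18}\theta_m\Big).$$

Moreover, $\overline U(x_m,1/K')\subseteq\overline U(x_0,1)$ and $K'\eta'<.46$. As $\rho\le1/25$, (4.1) gives $\bar h(\alpha)>.46$. The first part of the proof now yields convergence. ∎

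The second lower bound exceeds $\bar h(\alpha)$ only for $\alpha$ very close to $1$. It shows that the gap $1/2-h^\star(\alpha)$, although positive, is $O((1-\alpha)^j)$ for every $j$.

**Example 4.2.** The problem $x''=-\lambda(1-\cos x)$, $x(0)=0$, $x(1)=1$, is equivalent to $F(x)=0$ in $\mathcal C[0,1]$, where

$$F(x)(s)=x(s)-s-\lambda\int_0^1(\min\{s,t\}-st)(1-\cos x(t))\,dt.$$

For $x_0=0$ we have $F'(x_0)=I$, $\eta=1$ and $K=L=|\lambda|/8$. The condition $h<.3266$ requires $|\lambda|<2.613$. Our results cover $|\lambda|\le3.88$ for (TSNM) with $\alpha=.9$. They cover $|\lambda|\le4$ for (TSNTM) with $A=F'$ and $\alpha\gamma\le1$.

## Appendix

Auxiliary notation is local to each proof.

### Proof of Lemma 2.1

We show by induction that $t_n<t^{\star\star}$ and $0<r_n\le f(t_n)$. Both statements hold for $n=0$. Assume them for $n$.

Since $\sigma t^{\star\star}\le1-B$, we have $q_n\ge1-\ell-Lt_n>0$. Hence $\delta_n,\varepsilon_n,r_{n+1}>0$. Put

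$$\hat K=(1+\omega_0)K,\qquad\hat m=(1+\omega_1)m_n+(1+\omega_2)N.$$

Then $f'(t_n)\ge\hat m-q_n$ and $f''\ge\hat K$. Therefore, for $\tau\ge0$,

$$f(t_n+\tau)\ge P(\tau):=q_n(\delta_n-\tau)+\hat m\tau+\tfrac12\hat K\tau^2.$$

Clearly $P>0$ on $[0,\delta_n]$. For $\delta_n<\tau\le\delta_n+\varepsilon_n$,

$$P(\tau)>-q_n\varepsilon_n+\hat m\delta_n+\tfrac12\hat K\delta_n^2=\tfrac12\kappa_0K\delta_n^2+(\kappa_1m_n+\kappa_2N)\delta_n=:C\ge0.$$

So $f$ has no zero in $[t_n,t_{n+1}]$, and $t_{n+1}<t^{\star\star}$. Finally,

$$f(t_{n+1})\ge C+\hat m\varepsilon_n+\tfrac12\hat K(2\delta_n\varepsilon_n+\varepsilon_n^2)\ge r_{n+1}.\qquad∎$$

### Proof of Lemma 3.1

Write $G=-\Phi$. The method becomes

$$z_n=(1-\alpha)x_n+\alpha\Phi(x_n),\qquad x_{n+1}=\gamma\Phi(z_n)-(\gamma-1)\Phi(x_n).\tag{A.1}$$

If $\alpha=1$, take $\Phi(x)=-Nx$ on $\mathbb R$. Each step multiplies $x_n$ by $\gamma N^2+(\gamma-1)N$, which exceeds $1$ for $N$ close to $1$.

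Let $\alpha<1$. We construct a periodic orbit. The idea of using one Lipschitz potential for each pair of iterates as a coordinate is taken from Bravo and Cominetti [3].

Put $T=1+\alpha\gamma$. For a large integer $P$, let $R=PT/(2\pi)$ and $c(s)=Re^{is/R}$. Let $S$ be the subset of the Euclidean plane formed by the $2P$ points

$$a_n=c(nT),\qquad b_n=c(nT+\alpha).$$

For a function $\varphi$ on $S$, define

$$\hat\varphi(a_n)=\gamma\varphi(b_{n-1})-(\gamma-1)\varphi(a_{n-1}),\qquad\hat\varphi(b_n)=(1-\alpha)\hat\varphi(a_n)+\alpha\varphi(a_n).$$

*Claim.* If $P$ is large, then for any distinct $p,q\in S$ there is a $1$-Lipschitz function $\varphi:S\to\mathbb R$ with $|\hat\varphi(q)-\hat\varphi(p)|>|q-p|$.

After interchanging $p$ and $q$ if necessary, write $p=c(s)$ and $q=c(s')$, with $s\in\{nT,nT+\alpha\}$ and $0<s'-s\le\pi R$. Let $\nu$ be the unit vector along $c(s'-1)-c(s-1)$, and let $\varphi_0=\langle\cdot,\nu\rangle$. The constants in the $O$-terms below depend only on $\alpha$ and $\gamma$.

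The weights defining $\hat\varphi(c(s))$ sum to $1$, and the weighted mean of the corresponding parameters is $s-1$. The same holds for $s'$. Since $|c''|=1/R$, Taylor's formula gives

$$\hat\varphi_0(q)-\hat\varphi_0(p)=|q-p|+O(1/R).\tag{A.2}$$

Let $S_0$ be the set of points used in $\hat\varphi(p)$ and $\hat\varphi(q)$. Apart from $a_{n-1}$, they have the form $c(t)$ with $(n-1)T+\alpha\le t\le s'$. The chord $v=c(t)-a_{n-1}$ makes with $\nu$ the angle

$$\frac{|(n-1)T+t-s-s'+2|}{2R}\le\frac\pi2+O(1/R).$$

For large $P$ we therefore have $\langle v,\nu\rangle\ge-|v|/2$, and also $|v|\ge2\alpha/3$. Hence $|\langle v,\nu\rangle-\alpha/3|\le|v|$.

So if we raise the value of $\varphi_0$ at $a_{n-1}$ by $\alpha/3$, the resulting function $\varphi$ is still $1$-Lipschitz on $S_0$. Extend it to $S$ by McShane's formula $\varphi(x)=\min_{y\in S_0}(\varphi(y)+|x-y|)$.

The coefficient of $\varphi(a_{n-1})$ in $\hat\varphi(q)-\hat\varphi(p)$ is $\gamma-1$, $\alpha(\gamma-1)$ or $(1-\alpha)(\gamma-1)$. Thus the modification increases (A.2) by at least a positive constant independent of $P$. This proves the claim.

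Let $J:S\to\mathbb R^m$ have these functions as coordinates, one for each pair. For $p\ne q$,

$$\|J(p)-J(q)\|_\infty\le|p-q|<\|\hat J(p)-\hat J(q)\|_\infty.$$

Hence $\Phi(\hat J(p))=J(p)$ defines a map on a finite set, with some Lipschitz constant $N<1$. Extend each coordinate to $\mathbb R^m$ with the same constant. Then $x_n=\hat J(a_n)$ and $z_n=\hat J(b_n)$ satisfy (A.1). This orbit is periodic and nonconstant. ∎

### Proof of Lemma 3.2

*The case $\alpha^2\gamma\ge4$.* Take $F(x)=x-\eta-x^2/2$ on $\mathbb R$, and put $c=\alpha^2\gamma/2\ge2$. It suffices to reach $x=1$ with some $\eta<1/2$. A step has the form $x^+=x+d+cd^2/(1-x)$, so $x_1=\eta+c\eta^2$.

If $c>2$, then $x_1=1$ for some $\eta<1/2$. If $c=2$, then $1-x_1=(1-2\eta)(1+\eta)$, and the next Newton increment is

$$d=\frac{1-x_1}2-\frac1{2(1+\eta)}.$$

Thus $x_2\to+\infty$ as $\eta\uparrow1/2$, whereas $x_2\to0$ as $\eta\downarrow0$. So $x_2=1$ for some intermediate $\eta$.

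*The case $\alpha^2\gamma<4$.* Put

$$\lambda=\frac12-\frac{\alpha^2\gamma}8\in(0,\tfrac12),\qquad\zeta=1-\frac\alpha2\in[\tfrac12,1).$$

We use the negative part of $k$ to create a small transverse displacement, and then amplify it.

**Step 1: the operator.** Let $g,\psi,v$ be smooth functions on $\mathbb R$ that vanish near $0$ and satisfy

$$0\le g''\le\tfrac1{16},\qquad0\le\psi''\le\tfrac1{16},\qquad|v''|\le\tfrac12.\tag{A.3}$$

Define $\chi$ by $\chi(2w)=w^2/2-v(w)$, so that $1/8\le\chi''\le3/8$. On $\mathbb R^4$ let $F(\xi)=\xi-\Phi(\xi)$, where

$$\begin{aligned}\Phi_1&=\eta+\xi_1^2/2-\chi(\xi_1-\xi_2)-\psi(\xi_1-\xi_4),&\Phi_3&=\Phi_1-2\eta,\\\Phi_2&=\eta+\xi_2^2/2-\chi(\xi_1-\xi_2),&\Phi_4&=\Phi_1-g(\xi_1-\xi_3).\end{aligned}$$

Then $\|F(0)\|_\infty=\eta$ and $F'(0)=I$. The second derivative of each component of $\Phi$ is a bilinear form

$$(a,b)\mapsto a_ib_i-\sum_jc_j(a_i-a_j)(b_i-b_j),\qquad c_j\ge0,\quad\sum_jc_j\le\tfrac12.$$

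This is a convex combination of $a_ib_i$ and the forms

$$a_ib_i-\tfrac12(a_i-a_j)(b_i-b_j)=\tfrac12a_i(b_i+b_j)+\tfrac12a_j(b_i-b_j).$$

Each of them is bounded in modulus by $\|a\|_\infty\|b\|_\infty$. Hence $F'$ is $1$-Lipschitz.

The method is invariant under invertible affine changes of the variables and invertible linear changes of the equations. In the variables

$$u=1-\frac{\xi_1+\xi_2}2,\quad w=\frac{\xi_1-\xi_2}2,\quad p=\xi_1-\xi_3,\quad q=\xi_1-\xi_4,$$

the combinations $-(F_1+F_2)/2$, $(F_1-F_2)/2$, $F_1-F_3$, $F_1-F_4$ form the system

$$\Big(\frac{u^2}2+v(w)-\frac{\psi(q)}2+\eta-\frac12,\quad uw+\frac{\psi(q)}2,\quad p-2\eta,\quad q-g(p)\Big).\tag{A.4}$$

The starting point is $(1,0,0,0)$, and the Jacobian determinant is $u^2-wv'(w)$. We take $\eta=1/2$ until the end of Step 4.

**Step 2: creating $w\ne0$.** For now let $v=0$. Since $\alpha\gamma>1$, we can choose $g$ as in (A.3) with $g''\not\equiv0$ and with $g''$ compactly supported in $\{t\in(0,1):k(t)<0\}$. Put $q^+=\gamma g(\alpha)$ and $q^-=g(1)>0$. Then

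$$\Delta:=q^+-q^-=-\int_0^1kg''\,dt>0.$$

Let $\psi=\epsilon\psi_0$ with $\epsilon>0$. Here $\psi_0$ is smooth and convex, has bounded second derivative, vanishes on $(-\infty,q^+-\alpha\Delta/2]$, and is positive at $q^+$. By convexity,

$$\theta:=\frac{\Delta\psi'(q^+)-\psi(q^+)}{2\lambda}>0.$$

The first Newton increment is $(-1/2,0,1,0)$, and (2.9) gives $x_1=(\lambda,0,1,q^+)$. The second Newton increment is $(-\lambda/2-\theta,\ \theta,\ 0,\ -\Delta)$. Since $\psi(q^+-\alpha\Delta)=0$, (2.9) gives $x_2=(u_2,w_2,1,q^-)$, with

$$w_2=\theta+\frac\gamma\lambda\Big(\alpha^2\theta\Big(\frac\lambda2+\theta\Big)-\frac{\alpha\Delta\psi'(q^+)-\psi(q^+)}2\Big).$$

This is a polynomial in $\epsilon$ of degree exactly two. Also $u_2\to\lambda^2$ as $\epsilon\to0$. Fix a small $\epsilon$ for which (A.3) holds, $u_2>0$ and $w_2\ne0$.

From $x_2$ on we have $p=1$ and $q=q^-$. Since $\psi$ vanishes near $q^-$, the method acts on the planar system $(u^2/2+v(w),\,uw)$. With $v=0$, its Newton increment is $-(u_n,w_n)/2$, its intermediate point is $\zeta(u_n,w_n)$, and its next iterate is $\lambda(u_n,w_n)$.

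Choose $n_0\ge2$ with $|w_{n_0}|<\alpha\theta$. The $w$-coordinate of $z_1$ is $\alpha\theta$. Hence no $v$ compactly supported in $\{0<|w|<|w_{n_0}|\}$ changes $x_0,\dots,x_{n_0}$.

**Step 3: amplification.** Fix $\lambda'$ with $\lambda<\lambda'<\min\{2\lambda,1/2\}$. Fix a smooth $\varphi$ compactly supported in $(\lambda',1)$, with $\varphi(\zeta)>0$ and $|\varphi''|\le1/4$. For $n=n_0,n_0+1,\dots$ in turn, add to $v$ the function

$$v_n(w)=c_nw_n^2\varphi(w/w_n),$$

where $c_n\in(0,1]$ is chosen so that

$$j_n:=\gamma c_n\varphi(\zeta)\frac{w_n^2}{u_n^2}=\min\Big\{\gamma\varphi(\zeta)\frac{w_n^2}{u_n^2},\ \lambda'-\lambda\Big\}.$$

This leaves the Newton increment at $x_n$ unchanged, and adds $(c_nw_n^2\varphi(\zeta),0)$ to the remainder in (2.9). The inverse Jacobian at $x_n$ maps $(1,0)$ to $(1/u_n,-w_n/u_n^2)$. Therefore

$$u_{n+1}=(\lambda-j_n)u_n>0,\qquad w_{n+1}=(\lambda+j_n)w_n.$$

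The support of $v_n$ lies strictly between $w_{n+1}$ and $w_n$. So the supports are disjoint, and $v_n$ affects no other step. The ratios $|w_n|/u_n$ increase, hence $j_n\ge j_{n_0}>0$. It follows that $|w_n|/u_n\to\infty$.

**Step 4: breakdown.** Fix a smooth $\tilde\varphi$ compactly supported in $(0,\zeta/\lambda')$, with $\tilde\varphi'(1)=1$. Choose $n>n_0$ so large that $(u_n/w_n)^2\sup|\tilde\varphi''|<1/4$. Our final choice of $v$ is

$$v(w)=\sum_{i=n_0}^{n-1}v_i(w)+c\,w_n^2\tilde\varphi(w/w_n).$$

For $c$ near $u_n^2/w_n^2$, condition (A.3) holds.

For $i<n$, the $w$-coordinates of $x_i$ and $z_i$ are either zero or of modulus at least $\zeta|w_{n-1}|\ge(\zeta/\lambda')|w_n|$. They lie outside the support of the last term, so $x_n$ does not depend on $c$. For $c=u_n^2/w_n^2$ we have $u_n^2-w_nv'(w_n)=0$. Thus the Jacobian at $x_n$ is singular, while the second component of (A.4) is $u_nw_n\ne0$.

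Finally, decrease $\eta$ slightly, keeping $g$, $\psi$ and all ingredients of $v$ except $c$ fixed. The finitely many iterates vary continuously, and $x_n$ remains independent of $c$. The determinant at $x_n$ is affine in $c$ with nonzero slope. So it vanishes for a nearby value of $c$, and (A.3) and $F(x_n)\ne0$ still hold. ∎

### Proof of Lemma 3.4

Put $a=\alpha/2$ and $c=\alpha^2\gamma/8\le1/8$. Since $\|Q(z)\|\le a^2/2$, we have $x^+=u/2+cp$ with $\|p\|\le1$. Hence $3/8\le\varrho\le5/8$.

Fix a unit vector $\nu$ and let $\varphi=\langle Q,\nu\rangle$. Write $\nabla\varphi(z)=av$, where $\|v\|\le1$. It suffices to prove

$$\Gamma:=\varphi(x^+)-\gamma\varphi(z)-\tfrac12(1-\varrho)^2\le0.$$

Set $P=\|p-u\|$, $V=\|v-u\|$ and $X=1-\langle v,u\rangle$. Then $X\ge V^2/2$, and likewise $1-\langle p,u\rangle\ge P^2/2$. The latter gives $\varrho^2\le(1/2+c)^2-cP^2/2$, so

$$\varrho\le\frac12+c-\frac{cP^2}{2(1+2c)}\le\frac12+c-\frac25cP^2.\tag{A.5}$$

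Next we derive the standard interpolation inequality for functions with a Lipschitz gradient (cf. [12]). In the unit ball,

$$-\tfrac12\|\xi\|^2\le\varphi(\xi)\le\varphi(z)+a\langle v,\xi-z\rangle+\tfrac12\|\xi-z\|^2.\tag{A.6}$$

Taking $\xi=a(u-v)/2$ yields

$$\varphi(z)\ge a^2\big(\tfrac12-X+\tfrac14V^2\big).\tag{A.7}$$

Let $w=x^+-z=(1/2-a+c)u+c(p-u)$. Apply the upper bound in (A.6) at $x^+$, and use $\|w\|^2=\varrho^2-a^2-2a\langle u,w\rangle$. This gives

$$\Gamma\le\varrho-\tfrac12-\tfrac12a^2-(\gamma-1)\varphi(z)+a\langle v-u,w\rangle.$$

We have $(\gamma-1)a^2=2c-a^2\ge0$. So (A.5) and (A.7) imply

$$\Gamma\le-\tfrac25cP^2+acVP-\big(\tfrac a2+ac-2c\big)X-\tfrac14(2c-a^2)V^2.$$

The last inequality in (3.1) says that $a/2+ac-2c\ge0$. Since $X\ge V^2/2$, we obtain

$$\Gamma\le-\tfrac25cP^2+acVP-\tfrac12(1-a)\big(\tfrac a2-c\big)V^2.$$

This quadratic form is nonpositive provided that

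$$\tfrac54a^2\le(1-a)\Big(\frac2{\alpha\gamma}-1\Big).\tag{A.8}$$

By (3.1), $2/(\alpha\gamma)-1\ge\max\{3/5,\,4a-1\}$. Use the first bound for $a\le2/5$ and the second for $2/5\le a\le1/2$. In both cases the right side of (A.8) is at least $9/25$. The left side is at most $5/16<9/25$. ∎

## Conclusion

Under the hypotheses (2.1)–(2.5), estimating the two linearization errors together improves the majorizing sequences and error bounds of [2] for all $\alpha\in(0,1]$ and $\gamma>0$. It also identifies exactly when the Kantorovich condition suffices in Banach spaces: for $\gamma\le1$ in general, and for $\alpha\gamma\le1$ when $G=0$.

For (TSNM) with $\alpha<1$ we have bounded $h^\star(\alpha)$ on both sides, but have not determined its value. We also do not know whether $K\eta\le1/2$ suffices for (TSNM) in Hilbert spaces when $\alpha<4/5$.
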